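# Near-Clairvoyant Profit at Most Time Scales: Distribution-Free Inventory Management with Lost Sales

Claude

*Autonomous unpublished manuscript*

We ask how much profit a firm loses by not knowing future demand, when demand is an arbitrary nonnegative sequence and the benchmark is the optimal plan for that sequence. Our first model is lot sizing for a durable product with lost sales, in which orders are placed after the current demand is seen and stock may be scrapped. We vary the time scale of the model by multiplying the fixed ordering cost and dividing the holding cost by a common factor. For every demand sequence, the losses of a moving-average order quantity rule, per unit of demand, are square summable over the octaves of this factor, with a bound that depends on neither the sequence nor its length. The loss therefore exceeds $\varepsilon$ in only $O(\varepsilon^{-2})$ octaves, and no randomized strategy improves this order. Our second model allows many products, lead times, capacities and nonconvex costs, provided that plans can be restarted and finished goods can be stored and discarded. There the bound is $O((1+H)\varepsilon^{-2}\ln(1/\varepsilon))$ octaves within the horizon, where $H$ is the entropy of the demand sequence relative to constant demand. This is tight up to the logarithm.

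*Key words:* lot sizing; lost sales; distribution-free; online optimization; value of perfect information

*MSC2020 subject classification:* Primary: 90B05; secondary: 68W27

---

**1. Introduction.** This paper concerns a firm that orders, holds and sells goods with no information about future demand. It has no distribution, no uncertainty set and no upper bound, and its profit is compared with that of a clairvoyant. Wagner [17] studied this comparison through the *performance ratio*, the worst-case fraction of the clairvoyant profit that is lost. His conclusions are largely negative. The ratios he obtains exceed one, so they guarantee no profit. For a durable product with backlogging, he gives examples in which a fixed ordering cost, or any positive inventory, makes the ratio infinite. He leaves open durable products with lost sales, as well as randomized strategies.

Firms nevertheless carry stock, pay fixed costs, and order by extrapolating recent demand. We give a justification of this practice that keeps both the arbitrary demands and the clairvoyant benchmark. To defeat a firm, a demand sequence must fluctuate at that firm's own time scale, and one sequence cannot do so at many time scales.

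Earlier guarantees are of three kinds. The first assumes a stochastic model, known either partly, as in Scarf [13], or fully, as in Axsäter's [3] bound on the error of the economic order quantity (EOQ). The second weakens the benchmark or limits the variation of demand. Lugosi et al. [11] allow arbitrary bounded demands and compete with decisions that seldom change, while An et al. [2] and Amiri et al. [1] bound regret in terms of the nonstationarity of the demand distributions. The third keeps the clairvoyant and bounds a ratio of costs. Wagner [18] treats the cost versions of the models in [17]. Van den Heuvel and Wagelmans [15] show that online heuristics for the model of Wagner and Whitin [16] have ratio at least two. Buchbinder et al. [5] and Azar and Lewkowicz [4] obtain constant ratios for joint replenishment when only announced requests are served. A constant ratio of costs gives no guarantee on profit when margins are moderate.

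The closest ideas come from outside inventory theory. Drucker [7] showed that the next average of an arbitrary binary sequence can be predicted if the length of the window is chosen at random. Feige et al. [8] proved that every bounded sequence is nearly repetitive at most scales, and applied this to bandit problems. Qiao and Valiant [12] proved Drucker's rate optimal by a multiscale construction, and studied models fitted on one window and used on the next. Related square function estimates are classical in ergodic theory; see Jones et al. [10]. We take from these works the device of telescoping a potential across scales, and the idea of placing small fluctuations at many scales to obtain lower bounds.

**1.1. Contributions.** Our main result concerns a durable product with lost sales, fixed ordering cost $K$ and holding cost $h$. Orders may respond to the current period's demand, and stock may be scrapped. We hold $Kh$ fixed, so that the EOQ cost per period is unchanged, and we vary the time scale $W$, which is proportional to $\sqrt{K/h}$. Let $R_W$ be the profit that the EOQ rule with a moving average loses against the clairvoyant. We prove that every demand sequence satisfies

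$$\sum_{j\in\mathbb Z}\ \sup_{2^j\le W<2^{j+1}}\left(\frac{R_W}{(r+s)D}\right)^2\le \text{an absolute constant},$$

where $r$ is the price, $s$ is the lost-sale penalty and $D$ is the total demand. No bound on the demands or the horizon is needed. If average demand is high enough for the product to be comfortably profitable, the same sum is bounded for the performance ratios at time scales within the horizon. We also show that the exponent two is best possible, even for randomized strategies.

The prediction results above do not imply this inequality. Demands here are unbounded, the ordering decision is discontinuous, and the clairvoyant gains from the timing of demand within each order cycle. We handle these features by comparing both players with a common fluid cost.

Our second result concerns any supply system whose plans can be restarted and whose finished goods can be stored and discarded. Orders may have to precede demand, as in [17]. A randomized strategy that replays the best plan for the recent past loses at most an $\varepsilon$ fraction of potential revenue, in expectation, outside a limited number of octaves within the horizon. That number grows with an entropy of the demand sequence, but not with the number of products or stages. We prove that a lead time makes the entropy factor necessary.

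These results do not promise that a given time scale is good for a given sequence. Their constants are large, and we have not tried to optimize them.

**Outline of this paper.** Section 2 contains the notation and the two models. Section 3 treats lot sizing, first at one time scale, then across time scales, and then over an infinite horizon. Section 4 treats general supply systems, and §5 lists open questions. The lower bound for lot sizing is proved in the appendix.

## 2. Preliminaries

**2.1. Notation.** Let $x^+=\max\{x,0\}$, and let $\delta(x)$ equal one if $x>0$ and zero otherwise. We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$. In formal statements and proofs, $O(Y)$ denotes a quantity whose absolute value is $\lesssim Y$. The *octaves* are the intervals $\mathcal O_j=[2^j,2^{j+1})$, $j\in\mathbb Z$.

A demand sequence $\mathbf d=(d_1,\dots,d_n)\ge\mathbf 0$ has total $D>0$. We identify it with the measure $\mu$ on $\mathbb R$ that has mass $d_t$ at $t$. The *rate* of an interval $J$ is $\lambda_J=\mu(J)/|J|$. We compare rates through the function

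$$\psi(\lambda)=(1+\lambda)^{1/4}.$$

Given an offset $\omega$, let $\mathcal G_j$ be the partition of $\mathbb R$ into the intervals $\omega+[i2^j,(i+1)2^j)$, $i\in\mathbb Z$. Writing $H^+$ for the right neighbor of $H$, define

$$E_j=\sum_{H\in\mathcal G_j}|H|\,\bigl(\psi(\lambda_H)-\psi(\lambda_{H^+})\bigr)^2 .$$

The following lemma adapts the telescoping argument of [7, 8, 12] to unbounded sequences.

**Lemma 2.1.** *For every $\mathbf d$ and every integer $j_0$, some offset satisfies $\sum_{j\le j_0}E_j\le 4D$.*

**Proof of Lemma 2.1.** Let $\phi(\lambda)=\sqrt{1+\lambda}-1$, so that $0\le\phi(\lambda)\le\lambda/2$. For $x,y\ge0$, put $\alpha=\psi(x)$ and $\beta=\psi(y)$. Then

$$\phi\Bigl(\frac{x+y}2\Bigr)-\frac{\phi(x)+\phi(y)}2=\frac{(\alpha^2-\beta^2)^2/4}{\sqrt{(\alpha^4+\beta^4)/2}+(\alpha^2+\beta^2)/2}\ge\frac{(\alpha-\beta)^2}8,$$

because the denominator is at most $2(\alpha+\beta)^2$. Let $\lambda_j(t)$ be the rate of $[t,t+2^j)$, and let $\Phi_j=\int\phi(\lambda_j(t))\,dt\in[0,D/2]$. Since $\lambda_{j+1}(t)$ is the average of $\lambda_j(t)$ and $\lambda_j(t+2^j)$,

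$$8(\Phi_{j+1}-\Phi_j)\ge\int\bigl(\psi(\lambda_j(t))-\psi(\lambda_j(t+2^j))\bigr)^2dt .$$

For $j\le j_0$, the right side is the expectation of $E_j$ when $\omega$ is uniform on $[0,2^{j_0})$. Summing over $j$ gives $\mathbb E\sum_{j\le j_0}E_j\le4D$. □

**2.2. Model derivation.**

**2.2.1. Durable products with lost sales.** The data are a price $r$, a unit ordering cost $c$, a lost-sale penalty $s$, a fixed ordering cost $K$ and a holding cost $h$.

**Assumption 2.1.** $r>c\ge0$, $s\ge0$ and $K,h>0$.

In period $t$ the firm orders $q_t$, sells $y_t$, scraps $z_t$ and carries $I_t$ forward. The model is

$$\begin{aligned}\max\ &\sum_{t=1}^n\bigl(ry_t-cq_t-K\delta(q_t)-hI_t-s(d_t-y_t)\bigr)\\ \text{s.t. }&I_t=I_{t-1}+q_t-y_t-z_t,\quad I_0=0,\quad y_t\le d_t,\quad q_t,y_t,z_t,I_t\ge0 .\end{aligned}\tag{1}$$

Let $m=r-c+s$. The profit of a plan is $(r-c)D$ minus its *overhead*. The overhead consists of the fixed costs, the holding costs, $m$ per unit of lost demand, and $c$ per unit bought but not sold.

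We replace $(K,h)$ by the equivalent parameters

$$W=\frac mh,\qquad \lambda_0=\frac{2Kh}{m^2}.$$

The *time scale* $W$ is the longest time for which it pays to hold a unit. At a constant demand rate $\lambda$, the EOQ overhead per period is $\sqrt{2Kh\lambda}=m\sqrt{\lambda_0\lambda}$, whereas losing all demand costs $m\lambda$. Thus $\lambda_0$ is the break-even rate. Throughout §3, we fix $r,c,s,\lambda_0$ and let $W$ range over $(0,\infty)$.

**2.2.2. General supply systems.** Here there are finitely many products, each measured in units that sell for one dollar. Periods are indexed by $\mathbb Z$, and the demands $d_{it}\ge0$ vanish outside periods $1,\dots,n$. Product $i$ has total demand $D_i$, and $D=\sum_iD_i>0$.

A *plan* is a finite schedule of actions that begins and ends with an empty system. It has a nonnegative cost and offers $x_{it}$ units of product $i$ in period $t$. Its profit is $\sum_{i,t}\min\{x_{it},d_{it}\}$ minus its cost. The empty plan is free. Plans may be shifted in time, and plans in disjoint intervals may be run together, with their costs added. We assume that optimal plans exist, also among the plans confined to a given interval. The system has *time scale* $W\in\{1,2,\dots\}$ and *storage constant* $\kappa\ge1$ if the next two assumptions hold.

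**Assumption 2.2 (Restarts).** For every demand sequence, some optimal plan has the following property. Given a partition of time into intervals, there are plans, one inside each interval, whose total cost is at most that of the optimal plan, and whose offers agree with it except in the first $W$ periods of each interval.

**Assumption 2.3 (Storage).** Any offered units may instead be kept for later sale, at a cost of at most $\kappa/W$ per unit per period, and may be discarded at no cost.

For example, take a production and distribution network with lead times, capacities and bills of materials. Let the cost in each period be a fixed nondecreasing function of that period's activities and stocks, vanishing at zero. Suppose that, in an optimal plan, all material in a unit is ordered at most $W$ periods before the unit is sold. Finite shelf lives enforce this for a suitable $W$. Then Assumption 2.2 holds: in each interval, keep only the flows that lead to sales after its first $W$ periods.

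**2.3. Online and offline problems.** The offline player knows $\mathbf d$ and earns the optimal profit $Z_W^*(\mathbf d)$. The online player knows the costs but neither future demands nor $n$, and earns $Z_W(\mathbf d)$. In Model (1), the online player sees $d_t$ before choosing $q_t$. Our strategy for general systems bases its plans on earlier periods only. Past demand is observed in both models, whether or not it was served. For a randomized strategy, $Z_W(\mathbf d)$ is an expectation, and $\mathbf d$ is fixed in advance.

The *regret* is $R_W(\mathbf d)=Z_W^*(\mathbf d)-Z_W(\mathbf d)$. When $Z_W^*(\mathbf d)>0$, we put $\rho_W(\mathbf d)=R_W(\mathbf d)/Z_W^*(\mathbf d)$. The performance ratio of [17] is the supremum of $\rho_W(\mathbf d)$ over $\mathbf d$ for fixed costs. We study it as a function of $W$ for each $\mathbf d$.

## 3. Durable products with lost sales

In this section we analyze the following deterministic strategy for Model (1).

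**Moving-average strategy.** In period $t$, let $\hat\lambda_t=W^{-1}\sum_{t-W<i\le t}d_i$.

(i) If $d_t>I_{t-1}$ and $\hat\lambda_t\ge\lambda_0$, order $d_t-I_{t-1}+\sqrt{2K\hat\lambda_t/h}$. Otherwise, order nothing.

(ii) Sell as much as possible.

(iii) Scrap whatever remains of an order placed in period $t-\lfloor W\rfloor$.

Our main theorem follows. Its proof uses three lemmas about a single time scale.

**Theorem 3.1.** *Fix $r,c,s,\lambda_0$ in Model (1). For every $n$ and every $\mathbf d\ge\mathbf 0$, the moving-average strategy satisfies*

$$\sum_{j\in\mathbb Z}\ \sup_{W\in\mathcal O_j}R_W(\mathbf d)^2\lesssim(r+s)^2D^2 .$$

*In particular, $R_W(\mathbf d)\le\varepsilon(r+s)D$ for all $W$ outside $O(\varepsilon^{-2})$ octaves.*

**3.1. Single time scale analysis.** Choose the units of product and money so that $\lambda_0=m=1$. Then $K=W/2$, $h=1/W$ and $r+s=1+c$. Fix an offset $\omega$ and a time scale $W\in\mathcal O_j$.

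In this subsection only, we also divide time, quantity and money by $W$. Rates are unchanged, and now $K=1/2$ and $h=1$. The moving average at time $t$ becomes $\hat\lambda(t)=\mu((t-1,t])$. An order requires $\hat\lambda(t)\ge1$ and leaves $\sqrt{\hat\lambda(t)}$ units in stock.

We call the members of $\mathcal G_j$ *windows*. Their rescaled length lies in $(1/2,1]$. For a window $V$, let $V^*$ consist of $V$ and the four windows on each side, so that $V^*$ contains all points within distance two of $V$. For $k\ge0$, let $f_k$ be the function equal to $\psi(\lambda_H)$ on each $H\in\mathcal G_{j-k}$. Define

$$b_V=\sum_{k\ge0}2^{-k/2}\,\|f_k-\psi(\lambda_V)\|_{L^2(V^*)},\qquad e_V=\sqrt{\mu(V^*)}\;b_V .$$

When the window is understood, we write $\lambda=\lambda_V$, $A=1+\lambda$ and $b=b_V$. We first show that $b$ controls how far demand is from constant. The dyadic decomposition is the one familiar from the Rademacher–Menshov inequality.

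**Lemma 3.1.** *If $b\le1/2$, then any $N\ge1$ disjoint intervals $J_1,\dots,J_N\subseteq V^*$ satisfy*

$$\sum_{i=1}^N\bigl|\mu(J_i)-\lambda|J_i|\bigr|\lesssim A^{3/4}N^{1/2}\,b .$$

**Proof of Lemma 3.1.** Partition the interior of each $J_i$ into the maximal members of $\bigcup_{k\ge0}\mathcal G_{j-k}$ that it contains. This uses at most nine intervals with $k=0$ and at most two for each $k\ge1$. Over all $i$, the intervals from $\mathcal G_{j-k}$ therefore have total length at most $9N2^{-k}$. For any interval $H$,

$$(\lambda-\lambda_H)^+=\bigl(\psi(\lambda)^4-\psi(\lambda_H)^4\bigr)^+\le4A^{3/4}|\psi(\lambda)-\psi(\lambda_H)| .$$

Applying the Cauchy–Schwarz inequality for each $k$ gives

$$\sum_i\bigl(\lambda|J_i|-\mu(J_i)\bigr)^+\le12A^{3/4}N^{1/2}b. \tag{2}$$

It remains to bound the excesses. Each window $V'\subseteq V^*$ has $|\psi(\lambda_{V'})-\psi(\lambda)|\le\sqrt2\,b\le1\le\psi(\lambda)$, and hence $|\lambda_{V'}-\lambda|\lesssim A^{3/4}b$. So $\mu(V^*)-\lambda|V^*|\lesssim A^{3/4}b$. Let $U$ be the union of those $J_i$ with $\mu(J_i)>\lambda|J_i|$. Then

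$$\mu(U)-\lambda|U|=\bigl(\mu(V^*)-\lambda|V^*|\bigr)+\bigl(\lambda|V^*\setminus U|-\mu(V^*\setminus U)\bigr).$$

The set $V^*\setminus U$ consists of at most $N+1$ intervals, so (2) bounds the last term. □

In particular, there is an absolute constant $C_0$ such that, when $b\le1/2$,

$$|\lambda_J-\lambda|\le C_0Ab\quad\text{for every interval }J\subseteq V^*\text{ with }|J|\ge1/2. \tag{3}$$

Call $V$ *regular* if $b\le\min\{1/2,\,1/(10C_0)\}$. We use two simple facts repeatedly. If $V$ is irregular, then $\sqrt{\mu(V^*)}\lesssim e_V$. If $\mu(V^*)\ge1/2$, then $A\le4\mu(V^*)$, so that $b\le\sqrt A\,b\lesssim e_V$.

Let $\lambda(t)$ be the rate of the window containing $t$, and let $g(x)=\min\{x,\sqrt x\}$. We compare both players with the fluid overhead

$$G=\int g(\lambda(t))\,dt .$$

**Lemma 3.2.** *The offline overhead is at least $G-O(\sum_Ve_V)$.*

**Proof of Lemma 3.2.** For a finite set $S\subset\mathbb R$, let $a(t)$ be the time since the last point of $S$ in $(-\infty,t]$, with $a(t)=\infty$ if there is none. A plan that orders at the times in $S$ has overhead at least

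$$\tfrac12|S|+\int\min\{1,a\}\,d\mu. \tag{4}$$

Let $S$ minimize (4) over all finite subsets of $\mathbb R$. A minimizer exists, since each point can be moved right to an atom of $\mu$ or deleted.

Minimality has two consequences. First, $\mu([u,u+1))\ge1/2$ for each $u\in S$, since otherwise we could delete $u$. Second, $|S\cap V|\lesssim\sqrt A$ for each window. To see this, replace $S\cap V$ by $\lceil\sqrt A\rceil+1$ equally spaced points that include both endpoints of $V$. This does not increase $a$ outside $V$, and it leaves an integral of at most $\sqrt A$ over $V$.

Put $v(t)=\min\{1,\lambda(t)^{-1/2}\}$, so that $\lambda(t)v(t)=g(\lambda(t))$. We claim that every window satisfies

$$\int_V\min\{1,a\}\,d\mu\ge\lambda\int_V\min\{v,a\}\,dt-O(e_V). \tag{5}$$

*Case 1 ($\mu(V^*)<1/2$).* The first consequence gives $a\ge1$ on $V$. The left side is then $\lambda|V|$, and (5) holds with no error.

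*Case 2 ($V$ is irregular).* The first term on the right is at most $g(\lambda)|V|\le\sqrt{\mu(V)}\lesssim e_V$.

*Case 3 ($V$ is regular and $\mu(V^*)\ge1/2$).* For each $\theta$, the set $\{t\in V:a(t)>\theta\}$ consists of $O(\sqrt A)$ intervals. By Lemma 3.1, its demand differs from $\lambda$ times its length by $O(Ab)$. Integrating over $0\le\theta\le v$ gives (5) with an error $O(vAb)$, and $vAb\lesssim\sqrt A\,b\lesssim e_V$.

Now sum (5) over the windows, using $\min\{v,a\}=v-(v-a)^+$. It follows that (4) is at least

$$G-O\Bigl(\sum_Ve_V\Bigr)+\sum_{u\in S}\bigl(\tfrac12-\gamma_u\bigr),\qquad \gamma_u=\int_u^{u'}\lambda(t)\bigl(v(t)-(t-u)\bigr)^+dt,$$

where $u'$ is the next point of $S$, or $\infty$. At most three windows contribute to $\gamma_u$, and each contributes at most $\lambda v^2/2\le1/2$. Thus $\gamma_u\le3/2$ always, and $\gamma_u\le1/2$ unless $u$ is the last point of $S$ in its window.

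Let $u$ be the last point of $S$ in $V$. Then $\mu(V^*)\ge1/2$, so it suffices to show that $\gamma_u\le1/2+O(b)$. This is clear if $V$ is irregular. If $V$ is regular, let $\lambda^-$ and $\lambda^+$ be the extreme values of $\lambda(t)$ on $V^*$. By (3), $\lambda^+-\lambda^-\lesssim Ab$ and $\max\{1,\lambda^-\}\ge A/4$. Hence

$$\gamma_u\le\frac{\lambda^+}{2\max\{1,\lambda^-\}}\le\frac12+O(b).\qquad\square$$

**Lemma 3.3.** *The overhead of the moving-average strategy is at most $G+O((1+c)\sum_Ve_V)$.*

**Proof of Lemma 3.3.** Continue the strategy beyond the horizon with zero demand, which can only increase its overhead. Let $t_1<t_2<\cdots$ be its ordering times, and put $Q_i=\sqrt{\hat\lambda(t_i)}\ge1$. Let $t_i'$ be the smaller of $t_i+1$ and the first time $t$ at which $\mu((t_i,t])>Q_i$. Then $t_i'\le t_{i+1}$, and no demand is lost in $[t_i,t_i')$. The fixed, holding and scrapping costs of order $i$ total at most

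$$C_i=\frac12+\int_{t_i}^{t_i'}\bigl(Q_i-\mu((t_i,t])\bigr)dt+c\,\zeta_i,\qquad \zeta_i=\bigl(Q_i-\mu((t_i,t_i+1])\bigr)^+ .$$

For a window $V$, let $U=V\setminus\bigcup_i[t_i,t_i')$. The lemma follows by summing these two bounds over all windows:

$$\sum_{t_i\in V}C_i\le\sum_{t_i\in V}\int_{t_i}^{t_i'}g(\lambda(t))\,dt+O((1+c)e_V), \tag{6}$$

$$\text{demand lost in }V\le g(\lambda)|U|+O(e_V). \tag{7}$$

We first bound the number $N$ of orders in $V$. Every such order except the last is used up before the next one, so only the last can have $\zeta_i>0$. Let $x_l$ be the demand in $V$ up to and including the time of its $l$th order. The moving average at that time is at least $\max\{1,x_l\}$, so $x_{l+1}\ge x_l+\max\{1,\sqrt{x_l}\}$. This gives $\sqrt{1+x_{l+1}}\ge\sqrt{1+x_l}+1/4$, and therefore $N\le4\sqrt A$.

*Case 1 ($\mu(V^*)<1/2$).* No order is placed within distance one of $V$. Hence (6) is trivial and $U=V$. Also $\lambda<1$, so $\mu(V)=g(\lambda)|U|$, which gives (7).

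*Case 2 ($V$ is irregular and $\mu(V^*)\ge1/2$).* The intervals $[t_i,t_i')$ with $t_i\in V$ have total length at most two, and each has $Q_i\le\sqrt{\mu(V^*)}$. So the left side of (6) is at most $N/2+(2+c)\sqrt{\mu(V^*)}\lesssim(1+c)e_V$. At the last time in $V$ when demand is lost, the moving average is below one, and it counts all demand lost in $V$. So the left side of (7) is less than $1\lesssim e_V$.

*Case 3 ($V$ is regular and $\mu(V^*)\ge1/2$).* For (7), suppose that demand is lost at some $t\in V$. Then $\hat\lambda(t)<1$, and (3) gives $A\le3$ and $\lambda-g(\lambda)\le(\lambda-1)^+\lesssim b$. The set $U$ consists of at most $N+1\lesssim1$ intervals. By Lemma 3.1, $\mu(U)\le\lambda|U|+O(b)\le g(\lambda)|U|+O(b)$, which proves (7).

For (6), suppose that $N\ge1$. Since $\hat\lambda(t_i)\ge1$, inequality (3) gives $\lambda\ge1-O(b)$ and $A\le3\lambda$. It then shows that $\hat\lambda(t_i)$, $\mu((t_i,t_i+1])$ and all values of $\lambda(t)$ on $V^*$ equal $\lambda(1+O(b))$, with relative error at most $0.3$. Consequently,

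$$Q_i=\sqrt\lambda\,(1+O(b)),\qquad g(\lambda(t))\ge\sqrt\lambda\,(1-O(b))\ \text{ on }V^*. \tag{8}$$

Because $Q_i\le\hat\lambda(t_i)$, we also have

$$\zeta_i\le Q_i\bigl(1-\mu((t_i,t_i+1])/\hat\lambda(t_i)\bigr)^+\lesssim\sqrt\lambda\,b .$$

Let $\Delta_i=\sup_{t_i\le t\le t_i'}|\mu((t_i,t])-\lambda(t-t_i)|$. The intervals $(t_i,t_i']$ are disjoint and $N\le4\sqrt A$, so Lemma 3.1 gives $\sum_{t_i\in V}\Delta_i\lesssim\lambda b$. The holding term in $C_i$ is at most

$$\int_0^\infty\min\{Q_i,(Q_i+\Delta_i-\lambda\theta)^+\}\,d\theta=\frac{Q_i^2}{2\lambda}+\frac{Q_i\Delta_i}{\lambda}.$$

Therefore $C_i\le1+O(b+\Delta_i/\sqrt\lambda)+c\zeta_i$.

On the other hand, either $t_i'-t_i=1$ or $Q_i<\lambda(t_i'-t_i)+\Delta_i$. In both cases $\sqrt\lambda\,(t_i'-t_i)\ge1-O(b+\Delta_i/\sqrt\lambda)$. Summing over the $N\lesssim\sqrt\lambda$ orders, of which at most one has $\zeta_i>0$, we obtain

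$$\sum_{t_i\in V}C_i\le\sqrt\lambda\sum_{t_i\in V}(t_i'-t_i)+O\bigl((1+c)\sqrt\lambda\,b\bigr).$$

The lengths sum to at most two, so (8) yields (6). □

**3.2. Multiple time scale analysis.** We now add the errors over the octaves.

**Proof of Theorem 3.1.** Fix $j_0$, choose the offset by Lemma 2.1, and let $W\in\mathcal O_j$ with $j\le j_0$. Here $D$, $E_j$ and $R_W$ are measured before the rescaling by $W$, while $\mu$, $f_k$ and $b_V$ are measured after it.

The rate of an interval lies between the rates of its halves, so $\|f_k-f_{k-1}\|_2^2\le E_{j-k}/W$ for $k\ge1$. Comparing adjacent windows gives

$$\sum_V\|f_0-\psi(\lambda_V)\|^2_{L^2(V^*)}\lesssim E_j/W .$$

Each point lies in nine of the sets $V^*$. Minkowski's inequality therefore gives

$$\Bigl(\sum_Vb_V^2\Bigr)^{1/2}\lesssim\sum_{k\ge0}2^{-k/2}\sum_{l=0}^k\sqrt{E_{j-l}/W}\lesssim\sum_{l\ge0}2^{-l/2}\sqrt{E_{j-l}/W}.$$

Also $\sum_V\mu(V^*)=9D/W$. By Lemmas 3.2 and 3.3 and the Cauchy–Schwarz inequality,

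$$0\le R_W(\mathbf d)\lesssim(1+c)W\sum_Ve_V\lesssim(1+c)\sqrt D\,\sum_{l\ge0}2^{-l/2}\sqrt{E_{j-l}} .$$

The right side is the same for every $W\in\mathcal O_j$. A second use of Minkowski's inequality gives

$$\Bigl(\sum_{j\le j_0}\sup_{W\in\mathcal O_j}R_W(\mathbf d)^2\Bigr)^{1/2}\lesssim(1+c)\sqrt D\,\Bigl(\sum_{j\le j_0}E_j\Bigr)^{1/2}\lesssim(1+c)D .$$

Let $j_0\to\infty$ and restore the original units. □

To pass from regret to the performance ratio, the offline profit must be kept away from zero. A condition on total demand suffices.

**Corollary 3.1.** *Suppose that $D/n\ge8Kh/(r-c)^2$, a condition that does not depend on $W$. Then the moving-average strategy satisfies*

$$\sum_{j:\,2^j\le n}\ \sup_{W\in\mathcal O_j,\ W\le n}\rho_W(\mathbf d)^2\lesssim\Bigl(\frac{r+s}{r-c}\Bigr)^2 .$$

*If $\ln W$ is uniform on $[\ln W_1,\ln W_2]$, with $0<W_1<W_2\le n$, then*

$$\mathbb E\,\rho_W(\mathbf d)\lesssim\frac{r+s}{r-c}\cdot\frac1{\sqrt{\ln(W_2/W_1)}}.$$

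**Proof of Corollary 3.1.** The offline player can order at spacing $p$ with a uniformly random phase, postponing each order to the next period of the horizon. The expected overhead is at most $K(1+n/p)+hpD/2$. For the best $p$ this equals $K+\sqrt{2KhnD}$. By hypothesis, $\sqrt{2KhnD}\le(r-c)D/2$. If $W\le n$, then $K=KhW/m\le(r-c)D/8$. Hence $Z_W^*(\mathbf d)\ge\frac38(r-c)D$, and Theorem 3.1 gives the first claim. The second follows from the first by the Cauchy–Schwarz inequality. □

The second claim is a smoothed guarantee in the spirit of Spielman and Teng [14], with one cost parameter perturbed and no noise in the demands. We next state a matching lower bound, which is proved in Appendix A.

**Theorem 3.2.** *There are absolute constants $\varepsilon_0,\gamma>0$ with the following property. Fix $r,c,s,\lambda_0$ in Model (1), and let $0<\varepsilon\le\varepsilon_0$. There exist a horizon $n$, a random demand sequence with $5\lambda_0\le d_t\le16\lambda_0$ and $D=8\lambda_0n$, and at least $\gamma\varepsilon^{-2}$ time scales $W\le n$ in distinct octaves, at each of which every online strategy has expected regret at least $\varepsilon mD$. The strategy may be randomized and may know $W$, $n$ and the distribution.*

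By Minkowski's inequality, Theorem 3.1 also holds for random demand, with $R_W$ and $D$ replaced by their expectations. For fixed $r,c,s$, the largest possible number of octaves in which perfect information has expected value at least $\varepsilon m\,\mathbb ED$ is thus of exact order $\varepsilon^{-2}$. Together with Jensen's inequality, Theorem 3.2 also shows that no family of strategies satisfies Theorem 3.1 with an exponent below two.

**Remark 3.1.** Theorem 3.1 needs the current demand to be seen before ordering. Otherwise, take $n=1$ and let $d_1\to\infty$. Any strategy sells $o(d_1)$ units in expectation, so its regret is at least $(1-o(1))mD$ on any fixed finite set of time scales.

**3.3. The asymptotic case.** The moving-average strategy does not use $n$, so it can be run forever. For a nonzero infinite demand sequence, define

$$\bar R_W=\liminf_{n\to\infty}\frac{R_W(d_1,\dots,d_n)}{d_1+\dots+d_n}.$$

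**Corollary 3.2.** *Fix $r,c,s,\lambda_0$. Every nonzero infinite demand sequence satisfies $\sum_j\sup_{W\in\mathcal O_j}\bar R_W^2\lesssim(r+s)^2$. In particular, $\bar R_W\to0$ as $W\to\infty$.*

**Proof of Corollary 3.2.** Choose one $W$ in each octave, apply Theorem 3.1 and Fatou's lemma, and take the supremum over the choices. □

In this sense, the asymptotic optimality of the EOQ rule requires no law of large numbers.

## 4. General supply systems

We turn to the systems of §2.2.2. Remark 3.1 shows that a bound for them must depend on the demand sequence. The relevant quantity is the entropy relative to constant demand,

$$\operatorname{Ent}(\mathbf d)=\sum_{i,t}\frac{d_{it}}D\ln\frac{d_{it}}{D_i/n},$$

where terms with $d_{it}=0$ are omitted. It is at most the logarithm of the largest peak-to-mean ratio of any product.

**4.1. Replaying the past.** Fix $0<\varepsilon\le1/2$, and let $p=\lceil\log_2(8\kappa/\varepsilon)\rceil$. For $W\in\mathcal O_j$ with $j\ge p$, put $\sigma=2^{j-p}$ and $L=2^{j+p}$. For $j<p$, the strategy does nothing.

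**Replay strategy.** Divide time into *blocks* of $L-\sigma$ periods, with a uniformly random offset. Divide each block into *cells* of $\sigma$ periods.

(i) At the end of a block, find the most profitable plan inside that block for the demand just seen.

(ii) Run this plan in the next block.

(iii) The units that the plan would have sold in a cell $J$ now become available in the cell $J+L-\sigma$. Keep them for sale in the following cell $J+L$, and then discard what is left.

This extends the rule of [17], which orders the previous period's demand, from quantities to whole plans. It requires a solver for the deterministic problem. The random offset is the shifting technique of Hochbaum and Maass [9].

**Theorem 4.1.** *For each integer $W\ge1$, take any system with time scale $W$ and storage constant $\kappa$, all selling the same products. For every $\mathbf d$, the replay strategy satisfies $R_W(\mathbf d)\le\varepsilon D$ for all $W\le n$ outside*

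$$O\bigl((1+\operatorname{Ent}(\mathbf d))\,\varepsilon^{-2}\ln(\kappa/\varepsilon)\bigr)$$

*octaves. The exceptional octaves depend only on $\mathbf d$, $\kappa$ and $\varepsilon$, and not on the systems.*

**Proof of Theorem 4.1.** Among the octaves that meet $[1,n]$, set aside those with $j<p$ or $2^{j+p+1}>n$. There are at most $2p+1$ of them. Let $W$ lie in one of the others.

A given period is among the first $W$ of its block with probability $W/(L-\sigma)\le4\cdot2^{-p}\le\varepsilon/2$. By Assumption 2.2, the plans found in step (i) have expected total profit at least $Z_W^*(\mathbf d)-\varepsilon D/2$ on the blocks for which they were computed.

Replaying these plans leaves their costs unchanged. At most $D$ units are stored, each for at most $2\sigma$ periods, at a total cost of at most $2\sigma\kappa D/W\le\varepsilon D/4$. Write $d_i(J)=\sum_{t\in J}d_{it}$. The planned sales of product $i$ in cell $J$ are at most $d_i(J)$, so at most $(d_i(J)-d_i(J+L))^+$ of them fail to occur.

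Let $F_\sigma(i,t)=\sigma^{-1}\sum_{t\le u<t+\sigma}d_{iu}$, a function of total mass $D$. Averaged over the offset, the sum of the bounds on failed sales equals

$$X_j=\tfrac12\sum_{i,t}|F_\sigma(i,t)-F_\sigma(i,t+L)| .$$

We conclude that

$$R_W(\mathbf d)\le\tfrac34\varepsilon D+X_j. \tag{9}$$

We next bound $\sum_jX_j^2$. Let $\Phi(\sigma)=\sum_{i,t}F_\sigma\ln F_\sigma$. The function $F_{2L}$ is the average of the $N=2L/\sigma$ translates $F^{(l)}(i,t)=F_\sigma(i,t+l\sigma)$, $0\le l<N$. Pinsker's inequality [6, Lemma 11.6.1] states that $\sum P\ln(P/Q)\ge\|P-Q\|_1^2/2$ for probability vectors $P$ and $Q$. It gives

$$\Phi(\sigma)-\Phi(2L)=\frac1N\sum_l\sum_{i,t}F^{(l)}\ln\frac{F^{(l)}}{F_{2L}}\ge\frac1{2DN}\sum_l\|F^{(l)}-F_{2L}\|_1^2 .$$

For each $l<N/2$, we have $2X_j=\|F^{(l)}-F^{(l+N/2)}\|_1$. By the triangle inequality, $X_j\le N^{-1}\sum_l\|F^{(l)}-F_{2L}\|_1$. Hence

$$X_j^2\le2D\bigl(\Phi(2^{j-p})-\Phi(2^{j+p+1})\bigr).$$

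By convexity, $\Phi(2^k)$ is nonincreasing in $k$. If $2^k\le n$, then $F_{2^k}(i,\cdot)$ is supported on at most $2n$ periods, so $\Phi(2^k)\ge\sum_iD_i\ln(D_i/(2n))$. Thus $\Phi(1)-\Phi(2^k)\le D(\operatorname{Ent}(\mathbf d)+\ln2)$. Each decrement of $\Phi$ is counted for at most $2p+1$ values of $j$, and so

$$\sum_jX_j^2\le2(2p+1)\bigl(\operatorname{Ent}(\mathbf d)+\ln2\bigr)D^2 .$$

At most $32(2p+1)(\operatorname{Ent}(\mathbf d)+\ln2)/\varepsilon^2$ of these octaves have $X_j>\varepsilon D/4$. In the rest, (9) gives the claim. □

**4.2. Necessity of the entropy factor.** Consider one product with price one, unit cost $1/2$, lead time $W$, holding cost $1/W$, free scrapping and no fixed cost. The offline player orders each unit exactly $W$ periods before its sale. The system therefore has time scale $W$ and $\kappa=1$.

**Theorem 4.2.** *Let $0<\varepsilon\le1/16$ and let $N\ge1$ be an integer. There is a random demand sequence with $D=n=2^N$ and $\operatorname{Ent}(\mathbf d)\le64\varepsilon^2N$ for which, in the system above, every online strategy has expected regret at least $\varepsilon D$ at each of the $N$ time scales $1,2,4,\dots,2^{N-1}$.*

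Taking $N\ge\varepsilon^{-2}$ shows that Theorem 4.1 is tight up to its logarithmic factor. The construction is a multiplicative relative of the one in [12].

**Proof of Theorem 4.2.** Put $a=8\varepsilon$, and give the whole horizon demand $n$. Recursively split the demand of each dyadic interval between its halves in the proportions $(1+\xi a)/2$ and $(1-\xi a)/2$, using independent uniform signs $\xi$. Each level adds $\frac12((1+a)\ln(1+a)+(1-a)\ln(1-a))\le a^2$ to the entropy.

The offline profit is $D/2$. So the regret equals the holding cost plus half the number of units lost or scrapped.

Let $V$ be the left half of a dyadic interval of length $2W$. Fix the strategy's coins and all signs except the one that splits this interval. In the two resulting runs, demand before $V$ is the same. By the lead time, the initial stock and all deliveries in $V$ are also the same. Let $S_t$ be their total through the first $t$ periods of $V$. The demands through those periods are $(1\pm a)Y_t$, where $\mathbb EY_t=t$.

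In the high run, at least $(1+a)Y_t-S_t$ units are lost in $V$. In the low run, the units scrapped in $V$ and the stock after its $t$th period total at least $S_t-(1-a)Y_t$. Add these bounds and average over $t=1,\dots,W$. The two runs together incur regret at least $aW^{-1}\sum_tY_t$ within $V$, and this has expectation at least $aW/2$. The expected regret within $V$ is therefore at least $aW/4$. There are $n/(2W)$ disjoint intervals of this kind, for a total of $an/8=\varepsilon D$. □

## 5. Future research

Both of our strategies use demand that was lost. It would be valuable to know whether Theorem 3.1 survives when only sales are observed. A second question is whether an analogous inequality holds under backlogging, where low demand leads to order cycles much longer than $W$. Finally, a logarithmic factor separates Theorems 4.1 and 4.2, and the best constant in Theorem 3.1 is unknown. That constant determines how much the theorem says over the range of time scales met in practice.

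## Appendix A. Proof of Theorem 3.2

Take $m=\lambda_0=1$, so that $K=W/2$ and $h=1/W$. At each of many time scales, we add short waves of small amplitude $a$ whose period is one order cycle. The offline player shifts its orders into phase before a wave begins, and gains in proportion to $a$. The online player learns the phase too late. Fluctuations at different scales add in squares, so the number of scales can be of order $a^{-2}$.

*Construction.* Let $M\ge10$ be an integer, and put

$$\Gamma=2^{13},\qquad a=\frac1{\Gamma M^2},\qquad L=\Gamma M,\qquad N=\frac1{512a^2}.$$

Let $B$ be a large power of two. Put $W_j=B^{N+1-j}$ for $0\le j\le N$, and $D=W_0$. The notation $o(\cdot)$ refers to $B\to\infty$ with $M$ fixed.

We build increasing functions $T_0,\dots,T_N$ on $[0,D]$. Each $T_j$ is affine on the members of a partition of $[0,D]$ into *segments*. Start with $T_0(x)=x/8$ and a single segment.

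Call a segment of $T_{j-1}$ *active* if its slope $u$ lies in $(1/16,3/16)$. Inactive segments are left unchanged. On an active segment, put $Q=W_j/\sqrt u\in[2W_j,4W_j]$, and let $y$ be the distance from the left endpoint in units of $Q$. Fill the segment from the left with as many *blocks* of $y$-length $2L+M$ as fit. The middle part of a block, of length $M$, is its *wave*. Give each block a new independent uniform sign $\xi$.

Let $p(y)$ be the distance from $y$ to the nearest integer. Let $P=\xi p$ on each wave and $P=0$ elsewhere, and set

$$T_j=T_{j-1}+aQP .$$

Subdivide the segment at the breakpoints of $P$. All slopes are multiples of $a$ in $[1/16,3/16]$, and every segment of $T_j$ has length at least $W_j$.

Put $T=T_N$, $n=T(D)=D/8$ and $d_t=T^{-1}(t)-T^{-1}(t-1)\in[16/3,16]$. Unit $x$ is then demanded in period $\lceil T(x)\rceil$. This differs from $T_j(x)$ by $O(W_j/B)$.

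The increment $T_j'-T_{j-1}'$ is bounded by $a$ and has mean zero on each segment of $T_{j-1}$. The increments are therefore orthogonal, and

$$\int_0^D(T_j'-1/8)^2\,dx\le Na^2D=D/512 .$$

The integrand equals $1/256$ on inactive segments, so these have total length at most $D/2$.

From now on, fix $j\in\{1,\dots,N\}$, write $W=W_j$, and condition on $T_{j-1}$. Segments will mean those of $T_{j-1}$, of which there are at most $D/(BW)$. The blocks of level $j$ thus cover at least $(1/2-o(1))D$ units. Each covers at most $12\Gamma MW$ units, so

$$\text{number of blocks}\ge(1-o(1))\frac{D}{24\,\Gamma MW}. \tag{10}$$

*Reduction to cuts.* For a finite set $X\subset[0,D]$ of *cuts*, define

$$C(X)=\frac W2|X|+\int_0^D\min\Bigl\{1,\frac{T_j(x)-T_j(x^-)}W\Bigr\}dx .$$

Here $x^-$ is the last cut not exceeding $x$, and the integrand is one if there is no such cut. For any $X$, the offline player achieves overhead at most $C(X)+o(D)$ by ordering in the periods $\max\{1,\lceil T(x)\rceil\}$, $x\in X$. Conversely, associate the cut $T^{-1}(t-1)$ with each online order in period $t$. Every unit sold has been held at least since the latest order, so the online overhead is at least $C(X)-o(D)$ for these cuts.

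Add all segment endpoints to both players' cuts, at a cost of $o(D)$. We may now compare the players one segment at a time. On inactive segments, let the offline player copy the online cuts.

On an active segment, put $\alpha=a/u\in[5a,16a]$. The cuts divide the segment into *lots* $[y_i,y_i+\ell_i]$. The contribution of a lot to $C(X)/W$ is

$$\frac12+\int_{y_i}^{y_i+\ell_i}\min\bigl\{u^{-1/2},\ y-y_i+\alpha(P(y)-P(y_i))\bigr\}\,dy .$$

Since $u^{-1/2}\ge2+\alpha$, the integrand is at least $\min\{2,y-y_i\}+\alpha(P(y)-P(y_i))$, with equality when $y-y_i\le2$. Define $\chi(\ell)=(\ell-1)^2/2$ for $\ell\le2$, and $\chi(\ell)=\ell-3/2$ for $\ell\ge2$. Apart from the term $\sum_i\ell_i+\alpha\int P$, which does not depend on the cuts, the segment contributes at least

$$\Psi=\sum_i\bigl(\chi(\ell_i)-\alpha P(y_i)\ell_i\bigr).$$

Equality holds if every $\ell_i\le2$.

*The offline player.* In a block with $\xi=-1$, use lots of length one, which contribute zero to $\Psi$. In a block with $\xi=1$, use $L$ lots of length $1+1/(2L)$, then $M$ lots of length one, and then $L$ lots of length $1-1/(2L)$. The middle lots start where $P=1/2$, and the others start where $P=0$. Such a block contributes $1/(4L)-\alpha M/2$. The expected contribution of a block is therefore

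$$\frac1{8L}-\frac{\alpha M}4\le-\Bigl(\frac14-\frac1{40}\Bigr)\alpha M. \tag{11}$$

After the last block, use lots of length one and at most one shorter lot. This adds at most $1/2$ to $\Psi$ per segment, and hence $o(D)$ to the overhead.

*The online player.* First replace each lot of length $\ell>3$ by $k\ge1$ lots of length one, followed by a lot of length $\ell-k\in(2,3]$. The $\chi$ terms fall by $k$, and the other terms change by at most $\alpha\ell\le4\alpha k$. So $\Psi$ does not increase. All lots now have length at most three, and satisfy $\chi(\ell_i)\ge(\ell_i-1)^2/3$. The new cuts up to position $y$ are determined by the original cuts up to $y+2$.

Consider a block with wave $[w,w+M]$ and sign $\xi$. Let $y_0$ be the last cut not exceeding $w-3$, so that $y_0\ge w-6$. It is determined by the original cuts up to $w-1$. When the player places a cut, it has seen at most $16<Q$ further units of demand. Thus $y_0$ depends only on the player's coins and on $T$ to the left of the wave. It is independent of $\xi$, and so

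$$\mathbb E[\xi\,p(y_0)]=0. \tag{12}$$

Let $y_0<\dots<y_{k-1}$ be the cuts in $[y_0,w+M]$, and put $\theta=\sum_{i<k}|\ell_i-1|$. Let $\tilde p$ equal $p$ on this wave and zero elsewhere. It is 1-Lipschitz and takes values in $[0,1/2]$. We claim that

$$\Bigl|\sum_{i<k}\tilde p(y_i)\ell_i-Mp(y_0)\Bigr|\le3M\theta. \tag{13}$$

If $\theta\ge1/4$, this holds because both terms lie in $[0,(M+3)/2]$. Suppose that $\theta<1/4$. Replacing each $\ell_i$ by one changes the sum by at most $\theta/2$. Continue the sequence of cuts from $y_k$ by unit steps. The added points lie beyond the wave, and $|y_i-(y_0+i)|\le\theta$ for all $i\ge0$. Moving each $y_i$ to $y_0+i$ changes at most $M+1$ terms, each by at most $\theta$. Finally, $\sum_{i\ge0}\tilde p(y_0+i)=Mp(y_0)$. This proves (13).

Put $\beta=3\alpha M\le1/6$. By (13), these $k$ lots contribute to $\Psi$ at least

$$-\alpha M\xi\,p(y_0)+\sum_{i<k}\Bigl(\frac{(\ell_i-1)^2}3-\beta|\ell_i-1|\Bigr).$$

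Terms with $\ell_i\le1/2$ are nonnegative. There are at most $2(M+6)+1\le4M$ other terms, and each is at least $-3\beta^2/4$. By (12), the expected contribution is at least

$$-3M\beta^2=-27\alpha^2M^3\ge-\frac{\alpha M}{16}, \tag{14}$$

where we used $\alpha M^2\le16/\Gamma$. The lots assigned to different blocks are disjoint. Every other lot has $P(y_i)=0$ and contributes a nonnegative amount.

*Conclusion.* By (11) and (14), each block adds at least

$$\Bigl(\frac14-\frac1{40}-\frac1{16}\Bigr)\alpha MW\ge\frac{aMW}2$$

to the expected regret. By (10), the expected regret at time scale $W_j$ is at least $aD/(48\Gamma)-o(D)$. For large $B$, it is at least $aD/(50\Gamma)$ for all $j=1,\dots,N$. These time scales are distinct powers of two, and none exceeds $n$.

Let $\varepsilon_0=1/(5000\,\Gamma^2)$. Given $\varepsilon\le\varepsilon_0$, take the largest $M$ for which $a/(50\Gamma)\ge\varepsilon$. Then $M\ge10$ and $a\le100\,\Gamma\varepsilon$. Hence $N=1/(512a^2)$ is at least an absolute constant times $\varepsilon^{-2}$. □
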